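# Generalization of signSGD with Weight Decay on Smooth Convex Losses: From Minibatch Noise to a Tight Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for signSGD have relied on injected noise or on gradients that stay away from zero. We show that the sampling noise of the minibatch can replace both. We study signSGD with decoupled weight decay on smooth convex losses whose gradient coordinates are bounded and have population variance bounded below.

Let $n$ be the sample size and $b$ an even batch size between a constant and $n$. With step sizes $2/(t+2)$, the expected generalization error is $O(\sqrt b/n+1/b)$ in every dimension and at every time $T\ge n$. A matching worst-case lower bound holds for $T\ge n^2$. The term $1/b$ disappears if each gradient coordinate has a density bounded above and below on its supporting interval. At $b\asymp n$, the excess population risk has the minimax order $n^{-1/2}$.

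The proof shows that clean signSGD approaches the rest point of a Gaussian-smoothed sign method, which is a regularized empirical risk minimizer. Without the variance condition, clean signSGD can have constant excess risk at every batch size, whereas injected Gaussian noise restores the rates above.

## 1 Introduction

Sign-based optimizers move every parameter by the same amount and use the gradient only to choose a direction (Bernstein et al., 2018). They are usually run with minibatches and decoupled weight decay. Their generalization is hard to analyze because the sign is discontinuous, so two nearly equal runs can take opposite steps.

Anonymous (2026), the starting point of this paper, avoids the discontinuity by adding Gaussian noise before the sign and treating the result as a surrogate for signSGD. That work leaves three questions unanswered.

- Its upper bounds require injected noise. What is the generalization error of signSGD itself?
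- Its bounds grow exponentially with the total step size unless the loss has special coordinate structure. What happens on general convex losses?
- Its separation of the two methods concerns the gap after one step. Does noise improve the population risk of a long run?

We answer these questions for smooth convex losses when the algorithm uses weight decay and a sufficiently large batch. The idea is that averaging over the batch smooths the sign, and weight decay turns this smoothing into a strongly convex regularizer.

The difficulty is that batch noise differs from injected noise. It is discrete, it changes with the iterate, and it comes from the examples that produced the iterate. In high dimension, uniform convergence does not remove this dependence. We handle it by splitting the batch in two, so that each half smooths the perturbation of the other.

**Table 1:** Generalization bounds for sign methods, with problem constants suppressed. The last three rows use weight decay and the step sizes, batch sizes and horizons of Section 4.

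| Reference | Injected noise | Losses and conditions | Bound |
|---|---|---|---|
| Huang et al. (2026) | No | Nonconvex; nonzero gradient coordinates at least $\tau$ in size | $O(1/(n\tau^T))$ |
| Banerjee et al. (2022) | Yes | Nonconvex | $O(\sqrt T/n)$ |
| Anonymous (2026) | Yes | Nonconvex | $O(e^{C\sum_t\eta_t}/n)$ |
| Anonymous (2026) | Yes | Separable convex; nested steps | $O(\sum_t\eta_t/n)$ |
| Anonymous (2026) | Yes | Separable strongly convex; lazy projected updates | $O(1/n)$ |
| Corollary 1 | No | Convex; variance bounded below | $\Theta(\sqrt b/n+1/b)$ |
| Theorems 1 and 3 | No | Convex; two-sided density bounds | $\Theta(\sqrt b/n)$ |
| Theorem 4 | No | Convex; no noise condition | $\Omega(1)$ |

The paper makes three contributions.

1. **A tight rate for clean signSGD.** Under the variance condition, we determine the worst-case generalization error as a function of $n$ and $b$. The upper bound needs no separability, strong convexity, early stopping, or independence between coordinates.
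2. **A proof of the surrogate principle.** In the same setting, clean signSGD approaches the rest point of full-batch Gaussian signSGD with noise of order $b^{-1/2}$. Sampling noise and injected noise enter the generalization bound only through their combined variance.
3. **A multi-step separation in population risk.** Without the variance condition, clean signSGD has constant worst-case excess risk. Gaussian signSGD with $b\asymp n$ has excess risk $O(n^{-1/2})$ on the same class.

## 2 Related Work

**Sign-based optimization.** Chen et al. (2019) add noise before taking signs, and Yu et al. (2026) use uniform noise to make the sign unbiased after rescaling. The smoothing of the expected sign by gradient noise appears in Balles & Hennig (2018) and Xiao et al. (2025).

The closest optimization result is that of Chen et al. (2024). They show that weight decay makes a sign method solve a box-constrained problem, and that replacing the sign by a fixed smooth map adds a conjugate regularizer. The duality between perturbation and regularization is also known in online learning (Abernethy et al., 2014). Our descent step follows the generalized conditional gradient analysis (Bach, 2015). What we add is control of a smoothing map that is discontinuous and depends on both the sample and the iterate.

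**Stability and generalization.** Strongly convex regularization makes empirical risk minimization stable (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). For SGD on smooth convex losses, Hardt et al. (2016) use non-expansiveness to obtain a bound that grows with the total step size.

That argument does not extend to signs. Boudou et al. (2026) prove that only positively affine aggregation preserves monotonicity for all convex losses, and Shin & Park (2026) find related obstructions for rounded updates. We therefore compare the algorithm with a stable minimizer and do not couple two runs. Two ingredients have statistical antecedents: Wasserstein coupling of resampled means (Bickel & Freedman, 1981), and comparison inequalities for plug-in classifiers (Audibert & Tsybakov, 2007).

**Overfitting in convex problems.** Wilson et al. (2017) give a least-squares problem on which full-batch adaptive methods generalize poorly. Our construction uses the code-based losses of Feldman (2016). Storing the sample in the iterate follows Schliserman et al. (2025), and gradient methods were used to simulate circuits by Abbe & Sandon (2020). The new step is to run the circuit on tied batches, which produces the term $1/b$ under nondegenerate noise.

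## 3 Preliminaries

Fix weights $\omega_j>0$ with $\sum_{j=1}^d\omega_j=1$, and put
$$\langle x,y\rangle=\sum_j\omega_jx_jy_j,\qquad \|x\|^2=\langle x,x\rangle,\qquad K=[-1,1]^d .$$
Gradients are taken in this inner product, so $\nabla_jf=\omega_j^{-1}\partial_jf$. This rescaling does not change their signs. We write $\mathcal W_2$ for the quadratic Wasserstein distance, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $c,C,n_0$ for positive absolute constants. Losses are jointly measurable and integrable.

**Definition 1 (Generalization error and excess risk).** *For $S=(z_1,\dots,z_n)\sim D^n$, let $R_S(w)=\frac1n\sum_if(w,z_i)$ and $R_D(w)=\mathbb Ef(w,Z)$. For the output $W_T$, let*
$$\mathrm{gen}_T=\big|\mathbb E[R_D(W_T)-R_S(W_T)]\big|,\qquad \mathrm{exc}_T=\mathbb ER_D(W_T)-\min_KR_D .$$

**Definition 2 (SignSGD with weight decay).** *Given a deterministic $W_0\in K$, deterministic steps $\eta_t\in[0,1]$ and $\sigma\in[0,1]$, let*
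$$W_{t+1}=(1-\eta_t)W_t+\eta_ta_t,\qquad a_t=-\operatorname{sign}\Big(\frac1b\sum_{l=1}^b\nabla f(W_t,z_{i_{t,l}})+\sigma G_t\Big).\tag{1}$$
*The indices $i_{t,l}\sim\mathrm{Unif}([n])$ and the vectors $G_t\sim\mathcal N(0,I_d)$ are independent of each other and of $S$, and $\operatorname{sign}(0)=0$. The method is clean if $\sigma=0$ and Gaussian otherwise.*

The iterates stay in $K$. The schedule enters our bounds through
$$\varepsilon_0=1,\qquad \varepsilon_{t+1}=(1-\eta_t)\varepsilon_t+\eta_t^2 .$$
By induction, $\varepsilon_T\le4/(T+2)$ for $\eta_t=2/(t+2)$, and $\varepsilon_T\le(1-\eta)^T+\eta$ for a constant step $\eta$.

**Assumption 1 (Smooth convex losses).** *Each $f(\cdot,z)$ is convex and $\beta$-smooth on $\mathbb R^d$ with respect to $\|\cdot\|$, where $\beta\ge1$. Also $|\nabla_jf(w,z)|\le1$ for all $w\in K$, $z$ and $j$.*

The unit constants are a normalization. Suppose that the weight decay is $\lambda$, that $|\partial_jf|\le L_1$ on the box of radius $1/\lambda$, and that $f$ is $\beta_2$-smooth in $\ell_2$. Rescaling gives Assumption 1 with $\omega_j=1/d$ and $\beta=\max\{1,\beta_2/(\lambda L_1)\}$. Risks are then measured in units of $dL_1/\lambda$, the largest possible change of the loss between the center of the box and a corner. Dimension-free statements refer to these units.

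**Assumption 2 (Gradient variance).** *For some $s\ge0$, $\operatorname{Var}\nabla_jf(w,Z)\ge s^2$ for all $w\in K$ and $j$.*

**Assumption 3 (Gradient density).** *For all $w\in K$ and $j$, the variable $\nabla_jf(w,Z)$ has a density bounded by $\kappa$.*

Both conditions concern one coordinate of a fresh example at a fixed parameter. Neither assumes anything about the training trajectory. We write $\mathcal C(s)$ for the problems, of any dimension and with uniform weights, that satisfy Assumption 1 with $\beta=1$ and Assumption 2 with parameter $s$.

**Lemma 1 (Bousquet & Elisseeff, 2002).** *Suppose that replacing one example changes the loss of a deterministic learning rule by at most $\epsilon$ at every test point. Then its expected generalization gap is at most $\epsilon$ in absolute value.*

## 4 Generalization Error of SignSGD and Gaussian SignSGD

### 4.1 Lower Bounds for SignSGD

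**Theorem 1.** *Run clean signSGD from $W_0=0$ with $\eta_t=2/(t+2)$.*

1. ***Large batches.*** *For $f(w,z)=zw$ with $z\sim\mathrm{Unif}[-1,1]$, every $b\le n$ and every $T\ge1$,*
$$\mathrm{gen}_T\ge\frac{\sqrt b}{144\,n}.$$
2. ***Small batches.*** *For $n\ge n_0$, even $b\le n^{2/3}$ and $T\ge n^2$, some problem in $\mathcal C(1/2)$ of dimension $O(n^2)$ has*
$$\mathrm{gen}_T\ge\frac1{4000\,b}.$$

The first bound is the average influence of one example on a batch vote. The second comes from ties. Two-valued noise cancels exactly in a fraction of order $b^{-1/2}$ of the batches, and arbitrarily small terms then decide the sign. These terms can move the iterate a distance of order $b^{-1/2}$ in a direction that is harmful on unseen examples. A smooth loss converts that distance into a gap of order $1/b$. The proofs are in Appendix A.

### 4.2 Upper Bounds for SignSGD and Gaussian SignSGD

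**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $b$ be even, put $\nu=\sqrt{s^2+b\sigma^2}$, and assume $\nu\sqrt b\ge48\beta$. Define*
$$\Delta=\Big(1+\frac{\beta^2}{\nu^2}\Big)\frac{\sqrt b}{\nu n}+\frac{\beta}{\nu^2b}+\frac{\beta^2\sqrt b}{\nu}\,\varepsilon_T .$$
*Then, for all $n$, $d$ and $T$,*
$$\mathrm{gen}_T\le C\Delta,\qquad \mathrm{exc}_T\le\sqrt{\sigma^2+1/b}+C\Delta .$$
*Moreover, there are deterministic $\tau_j\in[\nu/\sqrt b,\sqrt{\sigma^2+1/b}\,]$ such that $\beta\,\mathbb E\|W_T-\hat w\|^2\le C\Delta$, where*
$$\hat w=\arg\min_{w\in K}\Big\{R_S(w)-2\sum_j\omega_j\tau_j\,\phi\Big(\Phi^{-1}\Big(\frac{1+w_j}2\Big)\Big)\Big\}.\tag{2}$$

The minimizer in (2) solves $w_j=1-2\Phi(\nabla_jR_S(w)/\tau_j)$. It is therefore the point where the mean update of full-batch Gaussian signSGD, with noise scales $\tau_j$, vanishes. For $\sigma=0$, this gives a precise sense in which the Gaussian method is a surrogate for the clean one.

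**Corollary 1 (Tight rate).** *Run clean signSGD from $W_0=0$ with $\eta_t=2/(t+2)$. For $n\ge n_0$, even $b\in[96^2,n]$ and $T\ge n^2$,*
$$c\Big(\frac{\sqrt b}n+\frac1b\Big)\le\sup_{\mathcal C(1/2)}\mathrm{gen}_T\le C\Big(\frac{\sqrt b}n+\frac1b\Big),\qquad \sup_{\mathcal C(1/2)}\mathrm{exc}_T\le\frac C{\sqrt b}.$$
*Both upper bounds already hold for $T\ge n$.*

The worst-case gap is smallest at $b\asymp n^{2/3}$, where it has order $n^{-2/3}$. At $b\asymp n$ the excess risk is $O(n^{-1/2})$. No algorithm improves this order, by the standard two-point argument for $f(w,z)=zw$ with $z\in\{\pm1\}$.

These bounds do not follow from uniform convergence or from optimization accuracy alone. The class $\mathcal C(1/2)$ contains problems on which an $O(n^{-1/2})$-approximate empirical minimizer has a constant gap (Remark 1).

For continuous gradient noise, the gap vanishes with $n$ even at a fixed batch size.

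**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $\sigma=0$, $b$ is even, and $\sqrt b\ge96\kappa\beta$. Then*
$$\mathrm{gen}_T\le C\Big[(1+\kappa^2\beta^2)\frac{\kappa\sqrt b}n+\kappa^2\beta\rho_n+\kappa\beta^2\sqrt b\,\varepsilon_T\Big],\qquad \rho_n=\frac2{\sqrt n}.$$
*If each law in Assumption 3 is also supported on an interval where its density is at least $1/\kappa'$, one may take $\rho_n=\kappa'^2/(6n)$.*

In the second case, the schedule $2/(t+2)$ gives $\mathrm{gen}_T=O(\sqrt b/n)$ for all $T\ge n$. The example in Theorem 1(1) satisfies these conditions, so the order is tight for $b\le n$.

### 4.3 A Multi-Step Separation Between Gaussian and Clean SignSGD

**Theorem 4.** *Let $W_0=0$, $\eta_t=2/(t+2)$, $n\ge n_0$ and $T\ge n^2$.*

1. *For every $b\ge1$, there is a problem in $\mathcal C(0)$ of dimension $O(n^2)$ on which clean signSGD satisfies*
$$\mathrm{gen}_T\ge\frac1{2000},\qquad \mathrm{exc}_T\ge\frac1{2000},\qquad \mathbb E\big[R_S(W_T)-\min_KR_S\big]\le\frac3{n^2}.$$
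2. *For even $b\in[48^2,n]$, Gaussian signSGD with $\sigma=b^{-1/2}$ satisfies $\mathrm{gen}_T\le C(\sqrt b/n+1/b)$ and $\mathrm{exc}_T\le C/\sqrt b$ on every problem in $\mathcal C(0)$.*

**Discussion of Theorem 4.** The clean method fails through overfitting, since its training loss is almost optimal. Thus the variance condition in Corollary 1 cannot be dropped. Injected noise substitutes for it. The required scale is $b^{-1/2}$ times the coordinate gradient bound, which is small enough to preserve optimization. The one-step separation of Anonymous (2026) instead requires noise larger than the Euclidean gradient bound.

## 5 Conclusion

On smooth convex losses with nondegenerate gradient noise, minibatching and weight decay regularize signSGD. For even batch sizes between a constant and $n$, the long-run worst-case generalization error is $\Theta(\sqrt b/n+1/b)$.

The results have several limits. They hold in expectation and for sampling with replacement. Tightness concerns $n$ and $b$, and we do not claim the best dependence on $\beta$ or $s$. The optimal excess risk uses on the order of $n^2$ gradient evaluations. The high-dimensional lower bounds use exact arithmetic and problems that depend on $n$, $b$ and $T$. Finally, weight decay cannot simply be removed: without it, the gap in Theorem 1(1) is multiplied by $\sum_{t<T}\eta_t$.

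## References

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

Anonymous. Stability and generalization of noisy signSGD: From sign discontinuity to Gaussian smoothing. Submitted to ICLR 2027, 2026.

Audibert, J.-Y. and Tsybakov, A. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

Bach, F. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 2015.

Balles, L. and Hennig, P. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

Banerjee, A., Chen, T., Li, X., and Zhou, Y. Stability based generalization bounds for exponential family Langevin dynamics. *ICML*, 2022.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

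Bickel, P. and Freedman, D. Some asymptotic theory for the bootstrap. *Annals of Statistics*, 1981.

Bobkov, S. and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 2019.

Boudou, T., Le Bars, B., Gupta, N., and Bellet, A. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Chen, L., Liu, B., Liang, K., and Liu, Q. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. arXiv:1906.01736, 2019.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

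Huang, F., Zhang, G., and Chen, S. CLion: Efficient cautious Lion optimizer with enhanced generalization. arXiv:2604.14587, 2026.

Rio, E. Upper bounds for minimal distances in the central limit theorem. *Annales de l'IHP Probabilités et Statistiques*, 2009.

Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.

Shin, J. and Park, S. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.

Wilson, A., Roelofs, R., Stern, M., Srebro, N., and Recht, B. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

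Xiao, K. L., Marshall, N., Agarwala, A., and Paquette, E. Exact risk curves of signSGD in high-dimensions. *ICML*, 2025.

Yu, D., Pan, R., Liu, Y., Zou, D., and Zhang, T. StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416, 2026.

## A Lower Bounds for SignSGD

For $\eta_t=2/(t+2)$ and $t\ge1$, unrolling (1) gives
$$W_t=\sum_{\ell<t}\alpha_{\ell,t}\,a_\ell,\qquad \alpha_{\ell,t}=\frac{2(\ell+1)}{t(t+1)}\in\Big[\frac1{t^2},\frac2t\Big],\qquad\sum_{\ell<t}\alpha_{\ell,t}=1.\tag{3}$$

### A.1 Proof of Theorem 1: Large batches

Let $n_i$ be the multiplicity of index $i$ in one batch. Put $X=\sum_in_iz_i$ and $A_i=\mathbb E[z_i\operatorname{sign}X\mid n_1,\dots,n_n]$. Since $R_D=0$ and the gradients do not depend on $w$, equation (3) gives $\mathrm{gen}_T=\frac1n|\mathbb E\sum_iA_i|$.

We have $A_i\ge0$, because $z_i$ is symmetric and $\operatorname{sign}X$ is nondecreasing in $z_i$. Bessel's inequality gives $\sum_iA_i^2\le1$.

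Conditionally on the multiplicities, $\mathbb EX^2=\frac13\sum_in_i^2\ge b/3$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality, under the same conditioning,
$$\sum_in_iA_i=\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt b}3 .$$
Each $n_i$ is binomial with mean $\mu=b/n\le1$, so $\mathbb En_i^4\le\mu+7\mu^2+6\mu^3+\mu^4\le15\mu$. Using $n_i\le24+n_i^2/24$ and Cauchy–Schwarz,
$$\frac{\sqrt b}3\le24\,\mathbb E\sum_iA_i+\frac1{24}\Big(\mathbb E\sum_in_i^4\Big)^{1/2}\le24\,\mathbb E\sum_iA_i+\frac{\sqrt b}6 .$$
Hence $\mathbb E\sum_iA_i\ge\sqrt b/144$. ∎

### A.2 Proof of Theorem 1: Small batches

Apply case (ii) of the following lemma, together with $\binom b{b/2}2^{-b}\ge(2b)^{-1/2}$. ∎

**Lemma 2.** *Let $n\ge n_0$ and $T\ge n^2$, and consider one of two cases:*

- *(i) $b\ge1$ is arbitrary, $s=0$ and $q=1$;*
- *(ii) $b\le n^{2/3}$ is even, $s=1/2$ and $q=\binom b{b/2}2^{-b}$.*

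*Then, on some problem in $\mathcal C(s)$ of dimension $O(n^2)$, the algorithm of Theorem 1 has $\mathrm{gen}_T\ge q^2/2000$. In case (i), it also has $\mathrm{exc}_T\ge1/2000$ and expected empirical suboptimality at most $3/n^2$.*

#### A.2.1 Proof of Lemma 2

An example is a pair $z=(k,\zeta)$ with label $k$ uniform on $[2n]$. In case (i), $\zeta=0$. In case (ii), $\zeta$ is uniform on $\{\pm\frac12\}$ and independent of $k$. Let $A_S$ be the set of training labels. Call a step a *tie* if the values of $\zeta$ in its batch sum to zero.

**The circuit.** There is a binary linear code from $2n$ bits to $16n$ bits with relative distance at least $1/4$. Indeed, by Hoeffding's inequality a random linear map fails with probability at most $4^ne^{-2n}<1$. Append to each codeword its complement. The resulting map is computed by a circuit of $O(n^2)$ NOR gates on $L=O(\log n)$ levels. Each gate reads only lower levels, and all outputs are on level $L$.

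Put $M=\lceil4n\log n\rceil$. The coordinates of $w$ are, in order:

- a reference coordinate, numbered $0$;
- input coordinates $1,\dots,2n$;
- clock coordinates $c_1,c_2,\dots$, at least $M+L$ of them;
- one coordinate for each gate, ordered by level.

Duplicate the output gates equally and lengthen the clock so that the outputs form exactly half of the $d=O(n^2)$ coordinates.

For $A\subseteq[2n]$, evaluate the circuit on the indicator of $A$. Let $u(A)$ be $+1$ on outputs with value one, $-1$ on outputs with value zero, and $0$ elsewhere. Then
$$\langle u(A),\mathbf 1\rangle=0,\qquad\|u(A)\|^2=\tfrac12,\qquad\langle u(A),u(A')\rangle\le\tfrac14\quad(A\ne A').\tag{4}$$

**The loss.** We take
$$f(w,z)=\zeta\langle\mathbf 1,w\rangle+h(w,k)+e(w,k).$$
The term $h$ creates the gap. Define
$$g_k(y)=\max\Big\{0,\ \max_{A\not\ni k}\langle y,u(A)\rangle-\frac q3\Big\},\qquad h(w,k)=\frac14\min_y\big\{g_k(y)+\|y-w\|^2\big\}.$$
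As a scaled Moreau envelope, $h$ is convex and $\frac12$-smooth. Its gradient is one quarter of a subgradient of $g_k$, so $|\nabla_jh|\le\frac14$. Also $0\le h\le g_k/4$, which is at most $\frac18$ on $K$. In particular, $h$ and $\nabla h$ vanish wherever $g_k$ does.

The term $e$ runs the circuit. Put $\delta=T^{-2}$ and $x_j=w_j-w_0$. Let
$$e_0=w_0,\qquad e_j=(1-2b\mathbf 1\{k=j\})\,w_j\quad(j\in[2n]),\qquad e_{c_1}=-w_{c_1}.$$
Every remaining coordinate $j$ has an enabling clock $c(j)$ and an input set $I(j)$. For $j=c_{i+1}$ these are $c_i$ and $\emptyset$. For a gate on level $r$ they are $c_{M+r}$ and the inputs of the gate. Let
$$e_j=\tfrac12\big(w_j-\Lambda_j(w)\big)^2,\qquad\Lambda_j(w)=-2+\frac4\delta x_{c(j)}-\frac8{\delta^2}\sum_{i\in I(j)}x_i .$$

Call $w\in K$ *valid* if every $x_j$ lies in $\{0\}\cup[\delta,2]$. At a valid point, $\Lambda_j\ge2$ if $x_{c(j)}>0$ and $x_i=0$ for all $i\in I(j)$. Otherwise $\Lambda_j\le-2$. Thus, at a valid point and for every $j$, the batch average of $\partial_je_j$ has absolute value at least one.

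Set $e=\sum_j\epsilon^{j+1}e_j$. Each $e_j$ is a convex polynomial of degree at most two in the coordinates up to $j$. For sufficiently small $\epsilon>0$, we therefore have:

- $e$ is $\frac12$-smooth, and $|e|\le n^{-2}$ and $|\nabla_je|\le1/(4b)$ on $K$;
- at every valid point, the batch averages of $\partial_je$ and $\partial_je_j$ have the same sign.

Assumption 1 holds with $\beta=1$. Assumption 2 holds because $\zeta$ is independent of $k$.

**A good event.** Let $\bar\zeta$ be the sample mean of $\zeta$. Given $S$, the steps are ties independently, with probability $q_S=q(1-4\bar\zeta^2)^{b/2}$. Let $\bar\chi_t$ be the total weight $\alpha_{\ell,t}$ of the ties $\ell<t$. Consider these events for the infinite sequence of batches.

1. $q_S\ge0.99q$.
2. Every training index occurs in one of the first $M$ ties.
3. $|\bar\chi_t-q_S|\le q/20$ for all $t\ge M$.

In case (i), events 1 and 3 always hold. In case (ii), $q_S\ge q(1-2b\bar\zeta^2)$ and $\sum_\ell\alpha_{\ell,t}^2\le2/t$. Hoeffding's inequality bounds their failure probabilities by $2e^{-n/(100b)}$ and $\sum_{t\ge M}2e^{-t/(800b)}$, respectively.

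Whenever $q_S>0$, the tied batches are independent given $S$, and each contains a given index with probability at least $1/n$. In case (ii) this is because a tie draws $b/2$ indices uniformly from each sign class. Event 2 then fails with probability at most $ne^{-M/n}\le n^{-3}$.

For $n\ge n_0$, all three events hold with probability at least $1-n^{-2}$. Assume that they do, and let $\chi_t$ be the part of $\bar\chi_t$ contributed by ties after the $(M+L)$-th. Since $\chi_t=0$ for $t\le M$, and $q\ge n^{-1/3}/\sqrt2$,
$$\chi_t\le\frac{4q}3\ \text{ for all }t,\qquad\chi_T\ge0.94q-\frac{2(M+L)}T\ge\frac{5q}6 .\tag{5}$$

**The trajectory.** We prove the following description by induction over the steps $t<T$.

At a non-tie, all coordinates of $a_t$ equal minus the sign of the batch sum of $\zeta$. At the $i$-th tie, $a_{t,j}=-1$ except on the following coordinates, which receive $+1$ and are said to *fire*:

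- the inputs whose label occurs in the batch;
- the clocks with index at most $i$;
- the gates on levels $r\le i-M-1$ whose value on $A_S$ is one.

Suppose this holds before step $t$. By (3), $x_j$ is twice the total weight of the steps at which $j$ has fired. Hence $W_t$ is valid, and $x_j>0$ exactly when $j$ has fired. On the outputs, $x_j=\chi_t(1+u_j(A_S))$, so
$$\langle W_t,u(A)\rangle=\chi_t\langle u(A_S),u(A)\rangle .\tag{6}$$
If $k\in A_S$ and $A\not\ni k$, then $A\ne A_S$, and (4)–(6) give $\langle W_t,u(A)\rangle\le q/3$. Thus $h$ and $\nabla h$ vanish at $W_t$ on every training example.

At a non-tie, the batch mean of $\zeta$ has absolute value at least $1/b$ and dominates $\nabla e$. This proves the first assertion.

At the $i$-th tie, the signs are those of the batch averages of $\partial_je_j$. The assertion is immediate for the reference, the inputs and $c_1$. The clocks that have already fired are those with index below $i$. They enable exactly the clocks $c_2,\dots,c_i$ that exist and the gates on levels $r\le i-M-1$.

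By event 2 and the induction hypothesis, an input of such a gate has already fired exactly when its value on $A_S$ is one. The gate therefore fires exactly when its NOR value is one. This completes the induction. Equation (6) and the vanishing of $h$ on the sample then also hold at $t=T$.

**The gap.** By (4)–(6), $\langle W_T,u(A_S)\rangle\ge q/3+q/12$. For $k\notin A_S$ it follows that
$$h(W_T,k)\ge\frac14\min_{r\ge0}\big\{(q/12-r)_++r^2\big\}=\frac{q^2}{576}.$$
At least half of the labels are unseen. Including the bad event, $h+e$ contributes at least $q^2/1152-4n^{-2}$ to the expected signed gap.

The linear term contributes $-\mathbb E[\bar\zeta\langle\mathbf 1,W_T\rangle]$. Let $X_\ell$ be the batch sum of $\zeta$ at step $\ell$. On the good event,
$$\Big|\langle\mathbf 1,W_T\rangle+\sum_{\ell<T}\alpha_{\ell,T}\operatorname{sign}X_\ell\Big|\le\bar\chi_T\le2q,$$
and the left side is always at most $2$. As in Section A.1, $\mathbb E[\bar\zeta\operatorname{sign}X_\ell]\ge0$. Since $\mathbb E|\bar\zeta|\le1/(2\sqrt n)$, the linear term contributes at least $-q/\sqrt n-n^{-2}$.

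Using $q\ge n^{-1/3}/\sqrt2$ once more, for $n\ge n_0$,
$$\mathrm{gen}_T\ge\frac{q^2}{1152}-\frac q{\sqrt n}-\frac5{n^2}\ge\frac{q^2}{2000}.$$

In case (i), $f\ge-n^{-2}$ on $K$ and $R_D(0)\le n^{-2}$. On the good event, $R_D(W_T)\ge1/1152-n^{-2}$ and $R_S(W_T)\le n^{-2}$. On the bad event, $R_S(W_T)\le\frac18+n^{-2}$. These bounds give the two remaining claims. ∎

**Remark 1.** Take $q=1$, $e=0$ and $\zeta$ uniform on $\{\pm\frac12\}$. This problem belongs to $\mathcal C(1/2)$. The point $u(A_S)$ has empirical risk zero and population risk at least $1/1152$, while $\min_KR_S\ge-|\bar\zeta|$.

## B Upper Bounds for SignSGD and Gaussian SignSGD

### B.1 The regularizer generated by a noise law

Let $H$ be a mean-zero law with finite variance and density at most $p$. Let $N$ be the sum of two independent draws from $H$, and define
$$\psi(m)=\mathbb E|m+N|,\qquad r(v)=\sup_{m\in\mathbb R}\{-mv-\psi(m)\}\quad(|v|\le1).$$
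Since $\psi(m)\ge|m|$, we have $-\mathbb E|N|\le r\le0$.

The derivative $\psi'(m)=\mathbb E\operatorname{sign}(m+N)$ is $2p$-Lipschitz. By convex duality, $r$ is lower semicontinuous and $1/(2p)$-strongly convex, and
$$\min_{|u|\le1}\{mu+r(u)\}=-\psi(m),\quad\text{attained at }u=-\psi'(m).\tag{7}$$

The next lemma is the main tool. It allows the noise law to be replaced by an arbitrary, possibly discrete, law at a cost that is quadratic in the distance between the two.

**Lemma 3 (Split-batch inequality).** *Let $N'$ be the sum of two independent draws from a law $H'$ with finite second moment. For $m\in\mathbb R$, put $v=-\mathbb E\operatorname{sign}(m+N')$. Then*
$$mv+r(v)\le\min_{|u|\le1}\{mu+r(u)\}+16p\,\mathcal W_2^2(H,H').$$

#### B.1.1 Proof of Lemma 3

Let $(\xi_1,\xi_1')$ and $(\xi_2,\xi_2')$ be independent optimal couplings of $H$ and $H'$. Put
$$Y_i=\xi_i'-\xi_i,\qquad N=\xi_1+\xi_2,\qquad X=m+N,\qquad a=-\operatorname{sign}(X+Y_1+Y_2).$$
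Then $v=\mathbb Ea$. For every $m'$,
$$-m'v-\psi(m')\le-m'v+\mathbb E[a(m'+N)]=\mathbb E[aN].$$
Thus $r(v)\le\mathbb E[aN]$, and $mv+r(v)+\psi(m)\le\mathbb E[aX+|X|]$.

The last integrand is at most $2|X|$. It vanishes unless $|X|\le|Y_1+Y_2|$, in which case $|X|\le2|Y_i|$ for some $i$. Conditionally on the $i$-th pair, the other pair gives $X$ a density at most $p$. Therefore
$$\mathbb E\big[|X|\mathbf 1\{|X|\le2|Y_i|\}\big]\le4p\,\mathbb EY_i^2 .$$
Summing over $i$ and using (7) proves the claim. ∎

### B.2 Comparison with a regularized minimizer

Given $S$ and $w$, let $\widehat H_j(w)$ be the law of
$$\frac1b\sum_{l=1}^{b/2}\big(\nabla_jf(w,z_{i_l})-\nabla_jR_S(w)\big)+\frac\sigma{\sqrt2}G,$$
where the indices are independent and uniform, and $G$ is an independent standard normal variable. At $W_t=w$, the $j$-th argument of the sign in (1) is distributed as $\nabla_jR_S(w)$ plus two independent draws from $\widehat H_j(w)$.

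**Proposition 1.** *Suppose Assumption 1 holds and $b$ is even. Let $H_1,\dots,H_d$ be deterministic laws as in Section B.1, with a common density bound $p\in[\frac12,\frac b{48\beta}]$. Let $N_j$ and $r_j$ be the associated noises and regularizers, and assume $\bar N:=\max_j\mathbb E|N_j|\le2$. Suppose a deterministic $w^\circ\in K$ satisfies*
$$w_j^\circ=-\mathbb E\operatorname{sign}(\nabla_jR_D(w^\circ)+N_j)\quad\text{for all }j.\tag{8}$$
*Let $\Omega(w)=\sum_j\omega_jr_j(w_j)$, let $\hat w$ minimize $R_S+\Omega$ on $K$, and put*
$$Q_S=\sum_j\omega_j\mathcal W_2^2\big(\widehat H_j(w^\circ),H_j\big),\qquad\Delta_0=\frac pn+\frac{\beta^2p^3}{bn}+\beta p^2\,\mathbb EQ_S+\beta^2p\,\varepsilon_T .$$
*Then $\mathrm{gen}_T\le C\Delta_0$, $\ \beta\,\mathbb E\|W_T-\hat w\|^2\le C\Delta_0$, and $\mathrm{exc}_T\le\bar N+C\Delta_0$.*

#### B.2.1 Proof of Proposition 1

Write $P_S=R_S+\Omega$ and $B_S(x,y)=R_S(x)-R_S(y)-\langle\nabla R_S(y),x-y\rangle$. Define $P_D$ and $B_D$ in the same way. The standard inequalities for smooth convex functions on $\mathbb R^d$ give
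$$\frac1{2\beta n}\sum_i\|\nabla f(x,z_i)-\nabla f(y,z_i)\|^2\le B_S(x,y)\le\frac\beta2\|x-y\|^2,\tag{9}$$
and likewise for $D$.

**Step 1: the regularized minimizer is stable.** The point $\hat w$ also minimizes $\langle\nabla R_S(\hat w),\cdot\rangle+\Omega$ on $K$. Strong convexity gives
$$\langle\nabla R_S(\hat w),u-\hat w\rangle+\Omega(u)-\Omega(\hat w)\ge\frac{\|u-\hat w\|^2}{4p}\qquad(u\in K).\tag{10}$$
By (7) and (8), the same inequality holds with $(R_D,w^\circ)$ in place of $(R_S,\hat w)$.

Let $\hat w'$ be the minimizer for a neighboring sample $S'$. The losses are $1$-Lipschitz on $K$, so
$$\frac{\|\hat w-\hat w'\|^2}{2p}\le P_S(\hat w')-P_S(\hat w)+P_{S'}(\hat w)-P_{S'}(\hat w')\le\frac2n\|\hat w-\hat w'\|.$$
By Lemma 1, the expected gap of $\hat w$ is at most $4p/n$ in absolute value. Since $w^\circ$ is deterministic, this gap equals
$$\mathbb E[P_D(\hat w)-P_D(w^\circ)]+\mathbb E[P_S(w^\circ)-P_S(\hat w)].$$
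Applying (10) and its population version yields
$$\mathbb EB_D(\hat w,w^\circ)+\mathbb EB_S(w^\circ,\hat w)\le\frac{4p}n.\tag{11}$$

**Step 2: the mean update nearly minimizes the linearized objective.** Couple $\widehat H_j(x)$ and $\widehat H_j(y)$ through common indices and a common $G$. The difference is a sum of $b/2$ independent centered terms, so (9) gives
$$\sum_j\omega_j\mathcal W_2^2\big(\widehat H_j(x),\widehat H_j(y)\big)\le\frac\beta bB_S(x,y).$$
The triangle inequality through $\widehat H_j(\hat w)$ and $\widehat H_j(w^\circ)$ then shows that, for every $w\in K$,
$$\sum_j\omega_j\mathcal W_2^2\big(\widehat H_j(w),H_j\big)\le\frac{3\beta}bB_S(\hat w,w)+\frac{3\beta}bB_S(w^\circ,\hat w)+3Q_S .$$

Let $\mathcal F_t$ be generated by $S$ and the randomness before step $t$, and put $V_t=\mathbb E[a_t\mid\mathcal F_t]$. Apply Lemma 3 in each coordinate with $m=\nabla_jR_S(W_t)$. Since $48p\beta\le b$,
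$$\langle\nabla R_S(W_t),V_t-\hat w\rangle+\Omega(V_t)-\Omega(\hat w)\le B_S(\hat w,W_t)+\Gamma,\tag{12}$$
where
$$\Gamma=\frac{48p\beta}bB_S(w^\circ,\hat w)+48pQ_S .$$
The quantity $\Gamma$ depends only on $S$. By (11),
$$\mathbb E\Gamma\le\frac{192\beta p^2}{bn}+48p\,\mathbb EQ_S.\tag{13}$$

**Step 3: descent.** Let $U_0=W_0$ and $U_{t+1}=(1-\eta_t)U_t+\eta_tV_t$. Define
$$\mathcal L_t=R_S(W_t)+\Omega(U_t)-P_S(\hat w).$$
Smoothness of $R_S$ and convexity of $\Omega$ give
$$\mathbb E[R_S(W_{t+1})\mid\mathcal F_t]\le R_S(W_t)+\eta_t\langle\nabla R_S(W_t),V_t-W_t\rangle+2\beta\eta_t^2,$$
$$\Omega(U_{t+1})\le(1-\eta_t)\Omega(U_t)+\eta_t\Omega(V_t).$$
Add these inequalities and use (12). The term $B_S(\hat w,W_t)$ is absorbed by the identity
$$R_S(W_t)+\langle\nabla R_S(W_t),\hat w-W_t\rangle+B_S(\hat w,W_t)=R_S(\hat w).$$
The result is
$$\mathbb E[\mathcal L_{t+1}\mid\mathcal F_t]\le(1-\eta_t)\mathcal L_t+\eta_t\Gamma+2\beta\eta_t^2 .$$
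Since $\mathcal L_0\le2+\bar N\le4$, induction gives $\mathbb E\mathcal L_T\le\mathbb E\Gamma+4\beta\varepsilon_T$. With (13),
$$\beta p\,\mathbb E\mathcal L_T\le C\Delta_0.\tag{14}$$

**Step 4: distance to $\hat w$.** The difference $W_T-U_T$ is a deterministic linear combination of the martingale differences $a_t-V_t$, and $\mathbb E\|a_t-V_t\|^2\le1$. Hence $\mathbb E[W_T-U_T\mid S]=0$ and $\mathbb E\|W_T-U_T\|^2\le\varepsilon_T$.

Convexity of $R_S$ and (10) imply
$$\mathcal L_T\ge\langle\nabla R_S(\hat w),W_T-U_T\rangle+\frac{\|U_T-\hat w\|^2}{4p}.$$
The first term has mean zero. Therefore
$$\beta\,\mathbb E\|W_T-\hat w\|^2\le8\beta p\,\mathbb E\mathcal L_T+2\beta\varepsilon_T\le C\Delta_0.\tag{15}$$

**Step 5: generalization and excess risk.** Put $F=R_D-R_S$. Since $w^\circ$ is deterministic, $\mathbb E\|\nabla F(w^\circ)\|^2\le1/n$. By (9), Jensen's inequality and (11),
$$\mathbb E\|\nabla F(\hat w)\|^2\le3\Big(2\beta\,\mathbb EB_D(\hat w,w^\circ)+\frac1n+2\beta\,\mathbb EB_S(w^\circ,\hat w)\Big)\le\frac{24\beta p+3}n.$$
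Expand around $\hat w$:
$$F(W_T)=F(\hat w)+\langle\nabla F(\hat w),W_T-\hat w\rangle+B_D(W_T,\hat w)-B_S(W_T,\hat w).$$
Young's inequality, (9) and (15) give
$$\mathrm{gen}_T\le\frac{4p}n+\frac{24\beta p+3}{2\beta n}+\beta\,\mathbb E\|W_T-\hat w\|^2\le C\Delta_0 .$$

Finally, let $w^\star$ minimize $R_D$ on $K$. Since $-\bar N\le\Omega\le0$,
$$R_S(W_T)=\mathcal L_T+P_S(\hat w)-\Omega(U_T)\le\mathcal L_T+R_S(w^\star)+\bar N.$$
Take expectations, use (14) with $\beta p\ge\frac12$, and add $\mathrm{gen}_T$. ∎

### B.3 Proof of Theorem 2

Let $s_j(w)^2=\operatorname{Var}\nabla_jf(w,Z)\in[s^2,1]$ and $\tau_j(w)^2=\sigma^2+s_j(w)^2/b\ge\nu^2/b$. The map
$$w\mapsto\big(1-2\Phi(\nabla_jR_D(w)/\tau_j(w))\big)_{j}$$
is continuous from $K$ to $K$. By Brouwer's theorem it has a fixed point $w^\circ$.

Write $s_j=s_j(w^\circ)$ and $\tau_j=\tau_j(w^\circ)$, and take $H_j=\mathcal N(0,\tau_j^2/2)$. Then (8) holds and $\bar N\le\sqrt{\sigma^2+1/b}$. The number $p=\sqrt b/\nu$ bounds the densities and lies in $[\frac12,\frac b{48\beta}]$.

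For $|v|<1$, put $x=\Phi^{-1}((1+v)/2)$. The supremum defining $r_j(v)$ is attained at $m=-\tau_jx$, where $\psi(m)=\tau_j(2\phi(x)+xv)$. Thus $r_j(v)=-2\tau_j\phi(x)$, with value zero at $v=\pm1$. This is the regularizer in (2).

It remains to bound $\mathbb EQ_S$. We use the following theorem of Rio (2009): if $X_1,\dots,X_k$ are i.i.d. and centered, with variance $v>0$ and finite fourth moment, then
$$\mathcal W_2^2\Big(\sum_{l\le k}X_l,\ \mathcal N(0,kv)\Big)\le C\,\frac{\mathbb EX_1^4}{v}.$$
When $|X_1|\le2$, the right side is at most an absolute constant. The distance is zero when $v=0$.

Let $\hat s_j^2$ be the empirical variance of the numbers $\nabla_jf(w^\circ,z_i)$, and put $\hat\tau_j^2=\sigma^2+\hat s_j^2/b$. Apply Rio's bound conditionally on $S$ with $k=b/2$, divide by $b$, and add the common Gaussian term. This gives
$$\mathcal W_2\big(\widehat H_j(w^\circ),\mathcal N(0,\hat\tau_j^2/2)\big)\le\frac Cb.$$
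Also
$$\mathcal W_2\big(\mathcal N(0,\hat\tau_j^2/2),H_j\big)=\frac{|\hat\tau_j-\tau_j|}{\sqrt2}\le\frac{|\hat s_j-s_j|}{\sqrt{2b}}.$$

Put $Y_i=\nabla_jf(w^\circ,z_i)-\nabla_jR_D(w^\circ)$, so that $|Y_i|\le2$ and
$$\hat s_j^2-s_j^2=\frac1n\sum_i(Y_i^2-s_j^2)-\bar Y^2 .$$
Each of the two terms has second moment at most $4s_j^2/n$. If $s_j>0$, then $|\hat s_j-s_j|\le|\hat s_j^2-s_j^2|/s_j$, so $\mathbb E(\hat s_j-s_j)^2\le16/n$. If $s_j=0$, then $\hat s_j=0$ almost surely.

Hence $\mathbb EQ_S\le C(b^{-2}+(bn)^{-1})$, and
$$\beta p^2\,\mathbb EQ_S\le\frac{C\beta}{\nu^2b}+\frac{C\beta}{\nu^2n}.$$
The last term is at most $C\sqrt b/(\nu n)$ because $\beta\le\nu\sqrt b$. Thus $\Delta_0\le C\Delta$, and Proposition 1 proves the theorem. ∎

### B.4 Proof of Theorem 3

For independent $Z_l\sim D$, consider the map
$$w\mapsto-\mathbb E\operatorname{sign}\Big(\frac1b\sum_{l=1}^b\nabla f(w,Z_l)\Big).$$
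It is continuous on $K$ by dominated convergence, since each coordinate of the argument is almost surely nonzero. Let $w^\circ$ be a fixed point.

Let $\pi_j$ be the law of $\nabla_jf(w^\circ,Z)$ and $\hat\pi_j$ its empirical counterpart. Take $H_j$ to be the law of $\frac1b\sum_{l\le b/2}(X_l-\mathbb EX_l)$ for independent $X_l\sim\pi_j$. Then (8) holds and $\bar N\le b^{-1/2}$.

Rudelson & Vershynin (2015) prove that if independent variables have densities at most $\kappa$, then any linear combination with coefficient vector of Euclidean norm one has density at most $\sqrt2\kappa$. The coefficient vector here has norm $(2b)^{-1/2}$, so $H_j$ has density at most $p=2\kappa\sqrt b$. This $p$ is admissible, since $\kappa\ge\frac12$ for a law on $[-1,1]$ and $\sqrt b\ge96\kappa\beta$.

Coupling the $b/2$ summands optimally and independently, and then centering, gives
$$\mathcal W_2^2\big(\widehat H_j(w^\circ),H_j\big)\le\frac1{2b}\mathcal W_2^2(\hat\pi_j,\pi_j).$$
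For laws on $[-1,1]$ with distribution functions $\hat F$ and $F$, the monotone coupling gives $\mathcal W_2^2\le2\int_{-1}^1|\hat F-F|$. At each point, $\mathbb E|\hat F-F|\le1/(2\sqrt n)$. Hence $\mathbb E\mathcal W_2^2(\hat\pi_j,\pi_j)\le2/\sqrt n$.

Under the additional hypothesis, $\pi_j$ is the image of $\mathrm{Unif}[0,1]$ under a $\kappa'$-Lipschitz quantile function. For the uniform law, the expected squared Wasserstein distance to its empirical measure is $1/(6n)$ (Bobkov & Ledoux, 2019). Hence $\mathbb E\mathcal W_2^2(\hat\pi_j,\pi_j)\le\kappa'^2/(6n)$.

In both cases $\beta p^2\,\mathbb EQ_S\le2\kappa^2\beta\rho_n$. Proposition 1 completes the proof. ∎

## C Proofs of Corollary 1 and Theorem 4

**Corollary 1.** Apply Theorem 2 with $\beta=1$, $\sigma=0$ and $\nu=\frac12$. Its condition becomes $b\ge96^2$. For $T\ge n$ we have $\varepsilon_T\le4/n$, so $\Delta\le C(\sqrt b/n+1/b)$. For $b\le n$ this is at most $C/\sqrt b$, which gives both upper bounds.

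The example in Theorem 1(1) belongs to $\mathcal C(1/2)$ and supplies the term $\sqrt b/n$ of the lower bound. Theorem 1(2) supplies $1/b$ when $b\le n^{2/3}$. For larger $b$, we have $1/b\le\sqrt b/n$. ∎

**Theorem 4.** Part 1 is case (i) of Lemma 2. For part 2, apply Theorem 2 with $\beta=1$, $s=0$ and $\sigma=b^{-1/2}$. Then $\nu=1$, the condition becomes $b\ge48^2$, and $\Delta\le C(\sqrt b/n+1/b)\le C/\sqrt b$. ∎
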